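\documentclass{article}
\usepackage{amsmath}

\begin{document}

\title{A short proof for the universal-code tests of identity and of serial independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko, Astola and Gammerman showed that any universal code gives
tests of identity and of serial independence which have a prescribed
level and are consistent against all stationary ergodic alternatives.
We prove both of their theorems by one short argument. It uses only
Kraft's inequality, the inequality of the arithmetic and geometric
means, and convergence in probability of word frequencies.
\end{abstract}

\section{Introduction.}

A sample which can be compressed much better than a hypothesis allows
is evidence against that hypothesis. Ryabko, Astola and Gammerman
\cite{RAG} turned this idea into two tests for sources over a finite
alphabet. The first checks whether the source is a given one, and the
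second whether its memory is at most $m$. For each test they proved
that i) the level is at most $\alpha$ for any code, and ii) the Type
II error vanishes in the limit if the code is universal (in the first
test, under the assumption that the given source has finite memory).
A statistic of the second kind had been used for order estimation by
Merhav, Gutman and Ziv \cite{MGZ}. For later developments see
\cite{De,Ry,RA2}.

The substantial part is ii). In \cite{RAG} it is proved separately for
the two tests, and the proof for the second test also appears in
\cite{RA1}. These proofs find the asymptotic length of the codeword.
They rely on the Shannon--McMillan--Breiman theorem, on the pointwise
ergodic theorem, and on properties of the limit entropy, such as the
strict inequality $h_\infty<h_m$ for sources whose memory exceeds $m$.

We use none of these results, and we never find the length of the
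codeword. Both errors are bounded in the same way: the probability of
each wrongly classified word is compared with a weight, and the
weights are summed. For the Type I error the weights come from the
code. For the Type II error they come from a single Markov
approximation of the true source, and atypical words are set aside.

The devices involved are known. Summing against weights of bounded
total mass is the argument of Barron's lemma \cite{Ba}. Its
application to a Markov approximation is the easy half of the sandwich
argument of Algoet and Cover \cite{AC}. Our proof of i) is that of
\cite{RAG} with the auxiliary measures removed, and the same reasoning
is found in \cite{De,RRLK}. For a particular mixture code, Ramdas,
Ruf, Larsson and Koolen \cite{RRLK} derive power from limiting
frequencies by means of a regret bound, which an arbitrary universal
code need not satisfy. The contribution of this note is the common
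proof of ii) for all universal codes, which we have not found in the
literature.

Section 2 fixes the notation. Sections 3 and 4 state the two theorems
in the generality of \cite{RAG}, and the Appendix proves them.

\section{Definitions and Preliminaries.}

Let $A$ be a finite alphabet. A source $\tau$ is a probability
distribution on $A^\infty$, and $\tau(v)$ is the probability that its
output begins with the word $v$. We put $\tau(a|v)=\tau(va)/\tau(v)$,
with $0/0=0$. Throughout, $0^0=1$ and $\log=\log_2$. The set of
stationary ergodic sources is $M_\infty(A)$.

Fix $m\ge0$, and write $v'$ for the last $m$ letters of a word $v$. A
source $\tau\in M_\infty(A)$ has memory at most $m$, written
$\tau\in M_m(A)$, if
\begin{equation}\label{markov}
\tau(a|v)=\tau(a|v')\qquad\text{whenever } |v|\ge m,\ \tau(va)>0 .
\end{equation}
(The equality then holds for every letter $a$ when $\tau(v)>0$, since
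both sides sum to 1 over $a$.)

The sample is $x=x_1\ldots x_t$, and $\nu_x(w)$ is the number of
occurrences of the word $w$ in it, overlaps included. We need one fact
about ergodic sources. It is a case of von Neumann's mean ergodic
theorem, and its short proof is recalled at the end of the Appendix.

\medskip
\textbf{Claim 1.} \emph{If $\tau\in M_\infty(A)$, then
$\nu_x(w)/t\to\tau(w)$ in $\tau$-probability for every word $w$.}
\medskip

A code $\varphi$ assigns binary words to the words of $A^t$, for each
$t$, in a uniquely decodable way. Hence its lengths obey Kraft's
inequality \cite{CT}:
\begin{equation}\label{kraft}
\sum_{x\in A^t}2^{-|\varphi(x)|}\le1 .
\end{equation}
As in \cite{RAG}, the code is called universal if, for every
$\tau\in M_\infty(A)$,
\begin{equation}\label{univ}
t^{-1}\bigl(|\varphi(x)|+\log\tau(x)\bigr)\to0
\qquad\text{with $\tau$-probability 1.}
\end{equation}

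\section{Identity Testing.}

Here the null hypothesis says that the source is a given $\pi$. The
alternatives are all $\tau\in M_\infty(A)$ with $\tau\ne\pi$. For
$\alpha\in(0,1)$, the identity test accepts exactly when
\[
-\log\pi(x)-|\varphi(x)|\le\log(1/\alpha).
\]

\textbf{Theorem 1} \cite{RAG}. \emph{i) For every $\pi$ and every code
$\varphi$, this test has Type I error at most $\alpha$.}

\emph{ii) If $\pi\in M_m(A)$ for some $m$ and $\varphi$ is universal,
then under each alternative the Type II error tends to 0 as
$t\to\infty$.}

\section{Testing of Serial Independence.}

Now the null hypothesis is $M_m(A)$, and the alternatives form
$M_\infty(A)\setminus M_m(A)$. The case $m=0$ is that of independence.
For $t>m$ and $u\in A^m$, define the empirical transition
probabilities and the empirical entropy by
\[
\hat g_x(a|u)=\frac{\nu_x(ua)}{\sum_{b\in A}\nu_x(ub)},\qquad
h_m^*(x)=-\frac1{t-m}\sum_{i=m+1}^t
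\log\hat g_x(x_i|x_{i-m}\ldots x_{i-1}).
\]
The serial test accepts exactly when
\[
(t-m)\,h_m^*(x)-|\varphi(x)|\le\log(1/\alpha).
\]

\textbf{Theorem 2} \cite{RAG}. \emph{i) For every code $\varphi$ and
every source in $M_m(A)$, this test has Type I error at most
$\alpha$.}

\emph{ii) If $\varphi$ is universal, then under each alternative the
Type II error tends to 0 as $t\to\infty$.}

\section{Appendix.}

We begin with the classical inequality of Gibbs, written as a product.

\medskip
\textbf{Lemma.} \emph{Let $p$ be a distribution on the words
$va\in A^{k+1}$, with marginal $p(v)$ and conditional probabilities
$p(a|v)$. Let $q(a|v)\ge0$ and $\sum_aq(a|v)\le1$ for all $v\in A^k$.
Then
\[
\prod_{va:\,p(va)>0}\left(\frac{q(a|v)}{p(a|v)}\right)^{p(va)}\le1,
\]
and the inequality is strict unless all the ratios equal 1.}

\textit{Proof.} The product is a weighted geometric mean. The
corresponding arithmetic mean is at most $\sum_{v,a}p(v)q(a|v)\le1$.
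The two means coincide only if all the ratios are equal.

\medskip
\textit{Proof of Theorems 1 and 2.} Put $L(x)=\pi(x)$ for the identity
test, and
\[
L(x)=2^{-(t-m)h_m^*(x)}=\prod_{ua\in A^{m+1}}\hat g_x(a|u)^{\nu_x(ua)}
\]
for the serial test. Each test accepts exactly when
\begin{equation}\label{accept}
2^{-|\varphi(x)|}\le L(x)/\alpha .
\end{equation}

\textbf{Part i).} Every source $\theta$ of the null hypothesis
satisfies $\theta(x)\le L(x)$. For the identity test this is an
equality. For the serial test, (\ref{markov}) and the Lemma with
$p(ua)=\nu_x(ua)/(t-m)$ give
$\theta(x)\le\prod_{ua}\theta(a|u)^{\nu_x(ua)}\le L(x)$. So every
rejected word has
\[
\theta(x)\le L(x)<\alpha\,2^{-|\varphi(x)|}.
\]
Summing over these words and using (\ref{kraft}) proves i).

\medskip
\textbf{Part ii).} Fix an alternative $\tau$. For $u\in A^m$ put
\[
\begin{array}{ll}
g_x(a|u)=g(a|u)=\pi(a|u)&\text{for the identity test,}\\[2pt]
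g_x(a|u)=\hat g_x(a|u),\quad g(a|u)=\tau(a|u)&\text{for the serial test.}
\end{array}
\]
In both cases $L(x)\le\prod_{i=m+1}^tg_x(x_i|x_{i-m}\ldots x_{i-1})$.
By Claim 1, $g_x(a|u)\to g(a|u)$ in $\tau$-probability whenever
$\tau(u)>0$.

\medskip
\emph{Step 1. For some $k\ge m$ there is a word $va\in A^{k+1}$ with
$\tau(va)>0$ and $\tau(a|v)\ne g(a|v')$.}

For the serial test this is the negation of (\ref{markov}). For the
identity test, suppose there is no such word. Then for $t>m$ and
$\tau(x)>0$,
\[
\tau(x)=\tau(x_1\ldots x_m)\prod_{i=m+1}^t\pi(x_i|x_{i-m}\ldots x_{i-1}).
\]
The factor with $i=m+1$ is positive, so $\pi(x_1\ldots x_m)>0$. Hence
$\tau(x)\le\pi(x)/\delta$, where $\delta$ is the least positive value
of $\pi$ on $A^m$. Thus the convergence $\nu_x(w)/t\to\pi(w)$ of Claim
1 holds in $\tau$-probability as well. This gives $\tau(w)=\pi(w)$ for
all $w$, a contradiction.

\medskip
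\emph{Step 2. Comparison with a Markov approximation.} With this $k$,
and for $t>k$, let
\[
r(x)=\prod_{i=k+1}^t\tau(x_i|x_{i-k}\ldots x_{i-1}).
\]
Summing over $x_t,x_{t-1},\ldots,x_{k+1}$ in turn shows that
$\sum_{x\in A^t}r(x)\le|A|^k$. If $\tau(x)>0$, then by stationarity
every subword of $x$ has positive probability, so $r(x)>0$. In the
bound for $L(x)$, drop the factors with $i\le k$, which are at most 1.
With $va$ running over the words of $A^{k+1}$ with $\tau(va)>0$, we
get
\[
\left(\frac{L(x)}{r(x)}\right)^{1/t}
\le\prod_{va}\left(\frac{g_x(a|v')}{\tau(a|v)}\right)^{\nu_x(va)/t}
\longrightarrow\
\rho:=\prod_{va}\left(\frac{g(a|v')}{\tau(a|v)}\right)^{\tau(va)} .
\]
The convergence is in $\tau$-probability. It follows from Claim 1,
because the product is finite and $(y,s)\mapsto y^s$ is continuous for
$y\ge0$, $s>0$. By the Lemma and Step 1, $\rho<1$.

\medskip
\emph{Step 3. Summation.} Choose $\lambda$ with $\sqrt\rho<\lambda<1$.
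Let $G_t$ be the set of $x\in A^t$ for which
\[
\tau(x)\le\lambda^{-t}\,2^{-|\varphi(x)|}\qquad\text{and}\qquad
L(x)\le\lambda^{2t}\,r(x).
\]
By (\ref{univ}) and Step 2, $\tau(G_t)\to1$. If $x\in G_t$ is
accepted, then (\ref{accept}) gives
\[
\tau(x)\le\lambda^{-t}\,2^{-|\varphi(x)|}
\le\lambda^{-t}L(x)/\alpha\le\lambda^{t}\,r(x)/\alpha .
\]
Summing over such words, we obtain
\begin{equation}\label{final}
\tau(\text{the test accepts})\le1-\tau(G_t)+|A|^k\lambda^t/\alpha
\longrightarrow0 .
\end{equation}
Both theorems are proved.

\medskip
\textbf{Comment 1.} The code entered only through (\ref{kraft}) and
the upper bound on $|\varphi(x)|$ in (\ref{univ}). Prefix Kolmogorov
complexity $K$ satisfies (\ref{kraft}). It also satisfies
$K(x)\le|\varphi(x)|+O(\log t)$ for any computable code of length
$O(t)$, and such universal codes exist, for example the Lempel--Ziv
code \cite{CT}. So both theorems hold with $K(x)$ in place of
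$|\varphi(x)|$, as stated in \cite{RAG}. The existence of a universal
code is quoted here, as it is there; the theorems themselves do not
need it.

\medskip
\textbf{Comment 2.} The proofs in \cite{RAG} also show that the test
statistics tend to infinity almost surely under an alternative. To
recover this, use Birkhoff's almost sure form of Claim 1. Then almost
surely $x\in G_t$ for all large $t$. The last term of (\ref{final}) is
summable even for $\alpha=\lambda^{t/2}$. By the Borel--Cantelli
lemma, the statistic eventually exceeds $(t/2)\log(1/\lambda)$.

\medskip
\textbf{Comment 3.} Universality is sometimes defined by
$|\varphi(x)|/t\to h_\infty$, as in \cite{Ry}. Here
$h_\infty=\inf_kh_k$ and $h_k=-\sum_{va\in A^{k+1}}\tau(va)\log\tau(a|v)$.
The Shannon--McMillan--Breiman theorem is not needed for this version
either. Claim 1 gives $-t^{-1}\log r(x)\to h_k\ge h_\infty$, so
$0<r(x)\le\lambda^{-t}2^{-|\varphi(x)|}$ with probability tending to
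1. Together with $L(x)\le\lambda^{2t}r(x)$, this contradicts
(\ref{accept}) once $\lambda^t<\alpha$.

\medskip
\textit{Proof of Claim 1} (the standard argument of F.~Riesz). Let $U$
be the isometry of the real space $L^2(\tau)$ induced by the shift. If
$f$ is orthogonal to every $e-Ue$, then
$\|f-Uf\|^2=2\langle f,f-Uf\rangle=0$, so $f$ is constant by
ergodicity. Hence every function of mean zero is a limit of functions
$e-Ue$. The operators $t^{-1}\sum_{i<t}U^i$ have norm at most 1, and
they send $e-Ue$ to $(e-U^te)/t\to0$. So they tend to 0 on every
function of mean zero. Apply this to $f_w-\tau(w)$, where $f_w$ is the
indicator that the sequence begins with $w$. Since $\sum_{i<t}U^if_w$
differs from $\nu_x(w)$ by at most $|w|$, the claim follows.

\end{document}
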